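# SHARING A POLICY AMONG ANONYMOUS AGENTS CAN COST EXPONENTIALLY MANY APPROXIMATE BEST-RESPONSE ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Full-Pipeline PPO (FP3O) replaces sequential updates by parallel steps against intermediate policies, in order to combine monotonic improvement with parameter sharing. This leaves open how fast such a scheme can improve. In this paper, we study all algorithms that work in rounds, where a round reveals, up to a tolerance $\tau>0$, the whole decision problem of each agent against chosen policies of the others. We construct fully observed cooperative games of horizon $H$ whose states are histories without agent identities. In these games a fully shared policy is optimal, and a single unshared best response is nearly optimal. Yet $2^{\Omega(H/\log H)}$ rounds are needed to find a shared policy with any fixed positive return. The same holds if each agent's policy only has a fixed overlap with that of some other agent. For two agents and inverse-polynomial $\tau$, a constant number of actions suffices. For sufficiently small $\tau$, we find a shared $\epsilon$-Nash policy in $2^{O(H\log H)}$ rounds at fixed $\epsilon$, which matches the exponent up to logarithmic factors. Finally, for deterministic algorithms with exact advantages in one-step games with $n$ agents and arbitrarily many actions, the round complexity falls from $\Theta(\epsilon^{-2})$ to $\Theta(\epsilon^{-1})$ when the permitted number of distinct policies passes $\Theta(\min\{n,1/\epsilon\})$.

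## 1 INTRODUCTION

Trust region methods (Schulman et al., 2015) improve a policy by maximizing a lower bound on its return. In cooperative multi-agent reinforcement learning (MARL), HAPPO (Kuba et al., 2022) extends this principle by updating one agent at a time. Idealized updates of this kind are also fast. If returns lie in $[0,1]$ and agents take turns playing best responses, then $O(1/\epsilon)$ turns give an $\epsilon$-Nash policy, whatever the horizon and the number of states.

Unfortunately, an agent cannot be updated alone when its policy is shared. FP3O (Anonymous, n.d.; see also Feng et al., 2023) was designed for this situation. All agents first update in parallel, which produces *middle policies*. They then update again, each against the middle policies of the others. Under an assumption on the update directions, Theorem 3 of Anonymous (n.d.) states that both steps raise a lower bound on the return. It gives no rate. One might hope that further steps, better middle policies or a better penalty would recover the speed of sequential updates.

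In this paper, we show that this is impossible in the worst case. We let an algorithm choose arbitrary middle policies, and we give it an accurate model of each agent's problem against them. Only its final output has to be shared. Our games are *anonymous*: the state records which actions were played, but not by whom. For every positive tolerance, we construct games in which one round suffices without sharing, while $2^{\Omega(H/\log H)}$ rounds are necessary with it (Theorem 1). The loss is not one of expressiveness, since a fully shared policy is optimal. For small tolerance, we give an algorithm for shared equilibria whose exponent nearly matches (Theorem 2). We then treat exact advantages and teams with some private agents. For deterministic algorithms in one-step games with unrestricted action sets, we determine up to a constant factor how many distinct policies are needed to recover the sequential rate (Theorem 3).

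## 2 RELATED WORK

Kuba et al. (2022) and Fu et al. (2022) gave games in which every shared policy is suboptimal. These results concern what a shared policy can represent. Emmons et al. (2022) proved that locally optimal shared strategies of symmetric common-payoff games are Nash equilibria. The closest hardness results are those of Ghosh & Hollender (2024) and Tewolde et al. (2025), who showed that computing symmetric equilibria of such games is CLS-complete. However, that hardness needs exponentially small error, and Ghosh & Hollender note that inverse-polynomial error is tractable in their setting. Alatur et al. (2024) and Xiong & Singh (2026) gave upper bounds on iterations and communication rounds in cooperative and potential games, without requiring a shared output. For zero-sum games, lower bounds are known for best-response oracles (Hazan & Koren, 2016), the double oracle algorithm (Zhang & Sandholm, 2024) and matrix-vector oracles (Kornowski & Shamir, 2024; Wu & Fang, 2026). Those games have no common return that best responses increase. To our knowledge, no earlier result gives an exponential separation in best-response rounds between shared and unshared policies.

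Several of our ingredients are borrowed. Revealing one hidden coordinate per query goes back to Nemirovski & Yudin (1983), and adversarial tolerance is modeled on statistical queries (Kearns, 1998). Binary search with the outcomes "none", "one" and "several" is familiar from contention resolution (Willard, 1986). The game in Subsection 4.4 builds on the minimum-effort game (Van Huyck et al., 1990).

## 3 PRELIMINARIES

**Problem formulation.** Write $[K]=\{1,\dots,K\}$. An *anonymous game* has $n\ge2$ agents, a common finite action set $\mathcal A$ and a horizon $H$. At step $h$, a public signal $c_h$ is drawn uniformly from $[M]$, independently of the past. The agents then act simultaneously, and the multiset $b_h$ of their actions becomes public. The state at step $h$ is $s=(x,c_h)$, where $x=(c_1,b_1,\dots,c_{h-1},b_{h-1})$ is the *history*. A complete episode $e$ earns a team reward $r(e)\in[0,1]$. This is a finite, fully observed cooperative Markov game, with a number of states exponential in $H$. Only $r$ is unknown.

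Agent $i$ draws its action independently from $\pi^i(\cdot|s)$, and $\mathcal J(\boldsymbol\pi)=\mathbb E_{\boldsymbol\pi}[r]$. A discount factor would only rescale $\mathcal J$. The *Nash gap* is
$$\operatorname{gap}(\boldsymbol\pi)=\max_{i}\max_\sigma\ \mathcal J(\sigma,\boldsymbol\pi^{-i})-\mathcal J(\boldsymbol\pi),$$
and $\boldsymbol\pi$ is *$\epsilon$-Nash* if its gap is at most $\epsilon$.

**Sharing types.** A joint policy is *fully shared* if all $\pi^i$ are equal. For $\omega\in(0,1]$, it is *$\omega$-shared* if for every state $s$ and agent $i$ there is an agent $j\ne i$ with
$$\sum_a\min\{\pi^i(a|s),\pi^j(a|s)\}\ge\omega .$$
Full sharing has $\omega=1$. So does sharing within groups (Christianos et al., 2021), if no group is a singleton. Policies $\pi^i=\omega p+(1-\omega)q^i$, with a common part $p$ and arbitrary private parts $q^i$, are $\omega$-shared. The condition is on the policies themselves: a network with agent identifiers or private output layers need not satisfy it.

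**Rounds.** In a *$\tau$-round*, the algorithm names any joint policy $\hat{\boldsymbol\pi}$, shared or not. It receives a reward function $\tilde r$ with values in $[0,1]$ such that
$$\mathbb E_{\sigma,\hat{\boldsymbol\pi}^{-i}}\,|\tilde r-r|\le\tau\qquad\text{for every agent $i$ and every policy $\sigma$.}\tag{1}$$
An algorithm must work for all answers satisfying (1), and its computation is unrestricted. One round gives every agent a $2\tau$-optimal best response, so single-agent exploration and planning are free. The following two baselines are standard.

**Proposition 1.** *If $\tau\le\epsilon/8$, sequential best responses increase $\mathcal J$ monotonically and find an $\epsilon$-Nash policy within $1+2/\epsilon$ rounds. The output contains at most $\min\{n,1+2/\epsilon\}$ distinct policies.*

**Lemma 1.** *(Shared Mixing) Let $Q:\mathcal A^n\to[0,1]$ be symmetric, extended to mixed actions by expectation, and let $F(p)=Q(p,\dots,p)$. Start from a point mass $p$. While some action $a$ has $Q(a,p,\dots,p)>F(p)+\epsilon$, replace $p$ by $(1-\frac{\epsilon}{2n})p+\frac{\epsilon}{2n}\mathbf 1_a$. This process makes fewer than $4/\epsilon^2$ moves.*

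Both proofs are in Appendix A. Lemma 1 is a Frank–Wolfe estimate (Lacoste-Julien, 2016), and quantifies the argument of Emmons et al. (2022).

## 4 THE COST OF SHARING

Subsection 4.1 constructs the hard game, and Subsection 4.2 derives the exponential lower bound. Subsection 4.3 gives a nearly matching algorithm. Subsection 4.4 treats exact advantages.

### 4.1 THE SEARCH GAME

Fix $\omega\in(0,1]$, $\eta\in(0,1)$ and $0<\tau\le\eta/2$. Set
$$m=\Big\lceil4\ln\frac{2H}{\eta}\Big\rceil,\quad k=\Big\lceil\frac{4m}{\omega}\Big\rceil,\quad L=\Big\lfloor\frac Hk\Big\rfloor,\quad K=\Big\lceil\frac{28n}{\omega}\Big(\frac H\tau\Big)^{1/m}\Big\rceil .\tag{2}$$
Assume $L\ge1$, and put $T=2^L-1$. The action set is $[K]$. The game has $T$ hidden *keys* $z_1,\dots,z_T$, each a function from $[M]$ to $[K]$.

The first $Lk$ steps form $L$ stages of $k$ steps, and any remaining steps are ignored. Algorithm 1 computes the reward by a binary search over the keys.

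**Algorithm 1** Reward of an episode

1. Set $\mathrm{lo}=0$, $\mathrm{hi}=2^L$ and $w=1$.
2. For each of the $L$ stages in order:
   - Visit node $j=(\mathrm{lo}+\mathrm{hi})/2$. At a step of this stage with signal $c$, an agent is *right* if it plays $z_j(c)$.
   - If at least $m$ steps of the stage have two or more right agents, *move up*: set $\mathrm{lo}=j$ and keep $w$.
   - Otherwise *move down*: set $\mathrm{hi}=j$. Set $w=1$ if every step of the stage has a right agent, and $w=0$ if not.
3. Return $r=w$.

The current node is a function of the history. Hence there is a policy $\sigma^*$ that is always right. An agent following $\sigma^*$ keeps $w=1$ throughout, so
$$\mathcal J(\sigma^*,\boldsymbol\pi^{-i})=1\quad\text{for every }\boldsymbol\pi^{-i}.\tag{3}$$

A team can win by moving up at every stage, which requires the last key $z_T$. Otherwise it needs a stage in which exactly one agent is right at all but fewer than $m$ steps. Overlapping policies make this unlikely, even if they know every key.

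**Lemma 2.** *(Overlap) Under an $\omega$-shared policy, at any state, the probability that exactly one agent plays a given action is at most $1-\omega/2$.*

The proof is in Appendix B.1.

### 4.2 THE EXPONENTIAL LOWER BOUND

Let $r_t$ be the reward computed by Algorithm 1 when nobody counts as right at nodes $j>t$. It depends only on $z_1,\dots,z_t$.

**Definition 1.** *A joint policy $\boldsymbol\pi$ is blind from $t$ if, for every $j\ge t$, agent $i$ and history $x$,*
$$\frac1M\sum_{c=1}^M\pi^i\big(z_j(c)\,|\,x,c\big)\le\frac2K .$$

The quantifier over histories matters. A deviating agent in (1) may know all keys, and could use its actions to pass them to its teammates. The fresh signals prevent this.

**Lemma 3.** *(One Key per Round) Let $1\le t\le T$ and let $\boldsymbol\pi$ be blind from $t$. Under any $(\sigma,\boldsymbol\pi^{-i})$, with probability at least $1-\tau$, the search moves down at every node $j\ge t$ that it visits. On this event $r=r_t$.*

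The proof is in Appendix B.2. Thus $r_t$ is a valid answer to a query that is blind from $t$. The game searches the keys in $L$ stages, but the algorithm learns them one at a time.

**Theorem 1.** *Take the parameters (2) with $L\ge1$, and let $\delta\in(0,1)$. There is an $M$, polynomial in $n,H,K$ and $\log(1/\delta)$, for which the search games have the following properties.*

*(i) In every such game, a fully shared policy has return $1$. One $\tau$-round, followed by an unshared update of one agent, gives return at least $1-2\tau$.*

*(ii) Draw all values $z_j(c)$ independently and uniformly. There is a valid rule for answering $\tau$-rounds with the following property. Every randomized algorithm that uses at most $2^L-2$ rounds and outputs an $\omega$-shared policy $\boldsymbol\pi$ has, with probability at least $1-\delta$,*
$$\mathcal J(\boldsymbol\pi)\le\eta\qquad\text{and}\qquad\operatorname{gap}(\boldsymbol\pi)\ge1-\eta .$$

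*(iii) If each round also returns $B$ episodes sampled from the queried policy, with their true rewards, then (ii) holds with probability at least $1-\delta-2^LB\tau$.*

The proof is in Appendix B.3. Here $L=\Omega(\omega H/\log(2H/\eta))$. If $\tau\ge H^{-C}$, then $K\le\lceil28e^{(C+1)/4}n/\omega\rceil$, so the action set does not grow with the horizon. Making $\tau$ smaller changes $K$ and $M$, but leaves the number of rounds unchanged. Part (ii) also applies to any larger tolerance, since the same answers remain valid.

### 4.3 A NEARLY MATCHING ALGORITHM

One may ask whether larger games could force arbitrarily many rounds at a fixed horizon. For small tolerance, they cannot.

**Theorem 2.** *Let $\epsilon\in(0,1)$, $\kappa=\lceil16H^2/\epsilon^2\rceil$ and $\tau\le\epsilon/(4\kappa^{nH})$. A deterministic algorithm finds a fully shared $\epsilon$-Nash policy in every anonymous game within $\kappa^H$ $\tau$-rounds. Neither bound depends on $|\mathcal A|$ or $M$.*

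The proof is in Appendix B.4. The algorithm runs shared mixing at each state, and recursively solves the subgames that each move opens. Fix $n$, $\omega$ and $\epsilon$, and take any positive $\tau$ in this range. By Theorems 1 and 2, the logarithm of the worst-case number of rounds needed for an $\omega$-shared $\epsilon$-Nash policy lies between $\Omega(H/\log H)$ and $O(H\log H)$. Without sharing, the number of rounds is constant.

### 4.4 ADDITIONAL ANALYSIS WITH EXACT ADVANTAGES

Theorem 1 needs $\tau>0$, and it needs every agent to overlap with another. A polynomial separation survives when both conditions are dropped. Let $H=M=1$. An *exact round* returns the numbers $\mathcal J(a,\hat{\boldsymbol\pi}^{-i})$ for all agents $i$ and actions $a$.

**Definition 2.** *The diversity of a one-step joint policy is $\sum_a\max_i\pi^i(a)$.*

Diversity lies in $[1,n]$. It is at most $d$ if the agents use $d$ distinct policies, or if each agent uses its own mixture of $d$ common policies.

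**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds for $0<\epsilon\le c_0$. Consider deterministic algorithms that must output an $\epsilon$-Nash policy of diversity at most $d$ in every one-step anonymous game with $n$ agents, with no bound on $|\mathcal A|$. The optimal number of exact rounds is*
$$\Theta(\epsilon^{-2})\ \text{ if }\ 1\le d\le\min\{n/2,\ c_0/\epsilon\},\qquad\Theta(\epsilon^{-1})\ \text{ if }\ d\ge\min\{n,\ 1+2/\epsilon\}.$$
*The implied constants are absolute.*

The proof is in Appendix B.5. Its hard games have exponentially many actions. For two agents, the idea is to choose levels $l_1,l_2\in\{0,\dots,T\}$ and earn $\min\{l_1,l_2\}/(2T)+\frac12\mathbf 1\{l_1\ne l_2\}$. Compared with deviating to level $T$, a shared policy spread over $W$ lower levels loses about $1/W$ to ties and $W/T$ to its spread. Its gap is therefore of order at least $T^{-1/2}$, while each round reveals only one more level.

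## 5 CONSEQUENCES FOR FP3O

**Independence and dependence steps.** Let $\boldsymbol\pi[h,\boldsymbol\nu]$ follow $\boldsymbol\nu$ at step $h$ and $\boldsymbol\pi$ at all other steps. With unnormalized visitation measure $\rho_{\boldsymbol\pi}$ and advantage $A_{\boldsymbol\pi}$,
$$\mathbb E_{s\sim\rho_{\boldsymbol\pi},\boldsymbol a\sim\boldsymbol\nu}[A_{\boldsymbol\pi}(s,\boldsymbol a)]=\sum_{h=1}^H\big(\mathcal J(\boldsymbol\pi[h,\boldsymbol\nu])-\mathcal J(\boldsymbol\pi)\big).$$
Up to constants and the KL penalty, objectives (11) and (12) of Anonymous (n.d.) have this form with $\boldsymbol\nu=(\sigma,\hat{\boldsymbol\pi}^{-j})$. Here $\hat{\boldsymbol\pi}$ is the old or the middle policy. Each summand is the gain of a unilateral deviation from $\boldsymbol\pi[h,\hat{\boldsymbol\pi}]$, plus a constant. So $H$ rounds supply the objectives of all pipelines to accuracy $H\tau$.

Theorem 1 therefore forces exponentially many steps at this accuracy whenever the output is $\omega$-shared for a fixed $\omega$. This holds for any number of dependence steps per iteration, any allocation of pipelines, and any penalties chosen from the answers. For $H=1$, an exact step is one exact round, and Theorem 3 applies.

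**Sampled implementations.** Clipped FP3O collects one batch of $B$ episodes per iteration. Take $\tau\le\delta/(2^LB)$ in Theorem 1(iii), with the action set enlarged according to (2). With probability at least $1-2\delta$, an $\omega$-shared output after $2^L-2$ iterations then has return at most $\eta$.

## 6 CONCLUSION

With positive tolerance, a monotonic improvement guarantee for shared policies in anonymous games cannot be strengthened to a convergence rate polynomial in the horizon. This remains true when best responses are free and sharing loses nothing in optimal return. The exponential bound uses exponentially many states. It does not cover exact evaluation at all states, where we prove only the one-step separation of Theorem 3. We have not closed the logarithmic gap in the exponent, nor settled long-horizon games in which a few agents of a large team are fully private.

## REFERENCES

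P. Alatur, A. Barakat, and N. He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075, 2024.

Anonymous. Holding monotonic improvement and generality for multi-agent proximal policy optimization. Manuscript under double-blind review, n.d.

F. Christianos, G. Papoudakis, M. A. Rahman, and S. V. Albrecht. Scaling multi-agent reinforcement learning with selective parameter sharing. *ICML*, 2021.

D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2), 1998.

S. Emmons, C. Oesterheld, A. Critch, V. Conitzer, and S. Russell. For learning in symmetric teams, local optima are global Nash equilibria. *ICML*, 2022.

L. Feng, D. Xing, J. Zhang, and G. Pan. FP3O: Enabling proximal policy optimization in multi-agent cooperation with parameter-sharing versatility. arXiv:2310.05053, 2023.

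W. Fu, C. Yu, Z. Xu, J. Yang, and Y. Wu. Revisiting some common practices in cooperative multi-agent reinforcement learning. *ICML*, 2022.

A. Ghosh and A. Hollender. The complexity of symmetric bimatrix games with common payoffs. arXiv:2410.08031, 2024.

E. Hazan and T. Koren. The computational power of optimization in online learning. *STOC*, 2016.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

J. G. Kuba, R. Chen, M. Wen, Y. Wen, F. Sun, J. Wang, and Y. Yang. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022.

S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

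J. Schulman, S. Levine, P. Abbeel, M. Jordan, and P. Moritz. Trust region policy optimization. *ICML*, 2015.

E. Tewolde, B. H. Zhang, C. Oesterheld, T. Sandholm, and V. Conitzer. Computing game symmetries and equilibria that respect them. *AAAI*, 2025.

J. Van Huyck, R. Battalio, and R. Beil. Tacit coordination games, strategic uncertainty, and coordination failure. *American Economic Review*, 80(1), 1990.

D. Willard. Log-logarithmic selection resolution protocols in a multiple access channel. *SIAM Journal on Computing*, 15(2), 1986.

W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

N. Xiong and A. Singh. Cooperative multi-agent RL with communication constraints. arXiv:2601.12518, 2026.

B. H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. *IJCAI*, 2024.

## A THE TWO BASELINE SCHEMES

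*Proof of Proposition 1.* Start from a fully shared policy, and always query the current policy. By (1), every unilateral gain is estimated within $2\tau\le\epsilon/4$. If no estimated gain exceeds $3\epsilon/4$, stop; the policy is $\epsilon$-Nash. Otherwise adopt a deviation whose estimated gain exceeds $3\epsilon/4$. This raises $\mathcal J$ by more than $\epsilon/2$. Hence there are fewer than $2/\epsilon$ updates, and each adds at most one distinct policy. ∎

*Proof of Lemma 1.* Let $f(\theta)=F((1-\theta)p+\theta\mathbf 1_a)$. By symmetry and multilinearity, $f'(0)>n\epsilon$. Also, $f''(\theta)$ is $n(n-1)$ times a sum of two values of $Q$ minus two values of $Q$, so $f''\ge-2n^2$. At $\theta=\epsilon/(2n)$ we get $f(\theta)-f(0)>n\theta\epsilon-n^2\theta^2=\epsilon^2/4$. Since $F\in[0,1]$, the claim follows. ∎

## B PROOFS

### B.1 PROOF OF LEMMA 2

Let $X_i$ indicate that agent $i$ plays the given action, and let $X=\sum_iX_i$. Order the agents so that $p_i=\mathbb EX_i$ is non-increasing. Agent 1 overlaps with some other agent, so $p_1-p_2\le1-\omega$.

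Suppose $p_2\ge1/2$. Then $\Pr(X_1+X_2=0)\le1/4$ and
$$\Pr(X_1+X_2=1)=\tfrac12-\tfrac12(2p_1-1)(2p_2-1)\le\tfrac12 .$$
Conditioning on the other agents gives $\Pr(X=1)\le1/2$.

Suppose $p_2<1/2$. We have
$$\Pr(X=1)\le\Pr(X\text{ is odd})=\tfrac12-\tfrac12\prod_i(1-2p_i).$$
If $p_1\le1/2$, the product is nonnegative. Otherwise its absolute value is at most $(2p_1-1)(1-2p_2)\le(p_1-p_2)^2\le1-\omega$. In all cases $\Pr(X=1)\le1-\omega/2$. ∎

### B.2 PROOF OF LEMMA 3

Fix the keys, and condition on the past at the start of a stage whose node is $j\ge t$. At each step the signal is fresh. By blindness, the conditional probability that some agent other than $i$ is right is at most $2n/K$, whatever happened earlier.

Moving up requires this to happen at $m$ steps. Since $k\le5m/\omega$, its probability is at most
$$\binom km\Big(\frac{2n}K\Big)^m\le\Big(\frac{2ekn}{mK}\Big)^m\le\Big(\frac{28n}{\omega K}\Big)^m\le\frac\tau H .$$
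A union bound over the $L\le H$ stages proves the first claim.

On this event, the searches defining $r$ and $r_t$ visit the same nodes. Indeed, they apply the same rule at nodes $j\le t$, and both move down at nodes $j>t$. Moreover $\mathrm{lo}$ stays below $t$, so at the end $\mathrm{hi}=\mathrm{lo}+1\le t<2^L$. Hence there is a downward move, and the last one occurs at a node $j\le t$. Both searches assign the same value to $w$ there, and neither changes it afterwards. ∎

### B.3 PROOF OF THEOREM 1

**Part (i).** By (3), the policy $(\sigma^*,\dots,\sigma^*)$ has return 1. Query any $\boldsymbol\pi$, and let agent 1 best-respond under $\tilde r$. By (1) and (3), the estimated return is at least $1-\tau$. By (1) again, the true return is at least $1-2\tau$.

**Part (ii).** The rule answers round $t$ with $r_t$ if this satisfies (1), and with $r$ otherwise. We may assume that the algorithm uses exactly $T-1$ rounds and is defined on every sequence of answers. Fix its random seed.

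Consider the *ideal run*, in which round $t$ is always answered with $r_t$. Let $\boldsymbol\pi_1,\dots,\boldsymbol\pi_{T-1}$ be its queries and $\boldsymbol\pi_T$ its output. Then $\boldsymbol\pi_t$ depends only on $z_1,\dots,z_{t-1}$.

Fix $t\le j\le T$, an agent $i$ and a history $x$. Given $z_1,\dots,z_{t-1}$, the $M$ variables $\pi_t^i(z_j(c)|x,c)$ are independent, lie in $[0,1]$ and have mean $1/K$. By Hoeffding's inequality, their average exceeds $2/K$ with probability at most $e^{-2M/K^2}$. There are at most $H(MK^n)^H$ histories and $4^H$ pairs $(t,j)$. So, except with probability
$$4^H\,nH\,(MK^n)^H\,e^{-2M/K^2},$$
every $\boldsymbol\pi_t$ is blind from $t$. This is at most $\delta$ for an $M$ polynomial in $n,H,K,\log(1/\delta)$.

Suppose every $\boldsymbol\pi_t$ is blind from $t$. By Lemma 3, each answer $r_t$ is valid, so the real run equals the ideal run. We now bound the return of $\boldsymbol\pi=\boldsymbol\pi_T$. An episode with reward 1 is of one of two kinds.

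First, the search may move up at every stage. It then moves up at node $T$, which has probability at most $\tau$ by Lemma 3.

Second, some stage may move down and set $w=1$. For a given stage, let $Z$ count the steps at which the number of right agents differs from one. Such a move requires $Z<m$. By Lemma 2, each step contributes to $Z$ with conditional probability at least $\omega/2$. Therefore
$$\Pr(Z<m)\le2^m\,\mathbb E\,2^{-Z}\le2^m(1-\omega/4)^k\le(2/e)^m\le e^{-m/4}\le\frac{\eta}{2H}.$$
Summing over the stages gives $\mathcal J(\boldsymbol\pi)\le\tau+\eta/2\le\eta$. By (3), $\operatorname{gap}(\boldsymbol\pi)=1-\mathcal J(\boldsymbol\pi)\ge1-\eta$.

**Part (iii).** The dynamics do not depend on the keys, so the sampling randomness can be included in the seed. In the ideal run, label the episodes of round $t$ with $r_t$. The blindness estimate is unchanged. Condition on the keys and on everything before the sampling in round $t$. If $\boldsymbol\pi_t$ is blind from $t$, Lemma 3 shows that some label is wrong with probability at most $B\tau$. Thus, except with probability $\delta+2^LB\tau$, all policies are blind and all labels are correct. The two runs then agree, and we conclude as in (ii). ∎

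### B.4 PROOF OF THEOREM 2

**The algorithm.** Say that $S\subseteq\mathcal A$ *covers* a multiset $b$ if all but at most one of its $n$ entries lie in $S$. For a state $s$ at step $h$, the procedure $\mathrm{Solve}(s)$ runs $\kappa$ phases of $\kappa^{H-h}$ rounds each. It maintains a distribution $p$, initially a point mass, and a table $Q_s$, initially empty. A phase proceeds as follows.

1. Let $S$ be the support of $p$. Throughout the phase, every agent's queried policy at $s$ is uniform on $S$.
2. Consider every $b$ that is covered by $S$ and has no entry in $Q_s$. If $h=H$, record $Q_s(b)=\tilde r(s,b)$ from the phase's single round. If $h<H$, run $\mathrm{Solve}(s,b,c)$ for all such $b$ and all $c$ in parallel. Record as $Q_s(b)$ the average over $c$ of the returned values.
3. Make one move of Lemma 1 with accuracy $\epsilon/(2H)$, if one is available. This test uses only covered multisets.

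Finally, the procedure sets $\pi(\cdot|s)=p$ and returns $Q_s(p,\dots,p)$.

We run $\mathrm{Solve}$ at all initial states in parallel. Parallel calls work in disjoint subtrees, so their requests form one query per round. Policies are arbitrary wherever they are not specified. The total is $\kappa^H$ rounds.

**The gap under recorded rewards.** Entries never change once recorded. So each call is a run of Lemma 1 for a fixed function, namely its final table extended by zero. It makes at most $\kappa-1$ moves. Hence $|S|\le\kappa$ always, and the final $p$ is tested and admits no move.

Let $\bar r(e)$ be the reward recorded for episode $e$, and let $\boldsymbol\pi=(\pi,\dots,\pi)$. Under a unilateral deviation, every reachable state has been solved and every reachable episode has been recorded. By backward induction, the tables are the action values of $\boldsymbol\pi$ under $\bar r$. Every one-step unilateral advantage is at most $\epsilon/(2H)$. Summing along the episode, no deviation gains more than $\epsilon/2$ under $\bar r$.

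**The error of recorded rewards.** Fix $i$, $\sigma$ and a round, with query $\hat{\boldsymbol\pi}$ and answer $\tilde r$. If an episode is recorded in this round, then each of its multisets is covered by the set $S$ currently in use at the corresponding state.

Define a policy $\sigma'$ as follows. At state $s$, draw a multiset $b$ from its law under $(\sigma,\boldsymbol\pi^{-i})$. Play an entry of $b$ outside $S$ if there is one, and any entry otherwise. At states without an active call, play arbitrarily. If $b$ is covered, the agents following $\hat{\boldsymbol\pi}^{-i}$ supply its other entries with probability at least $\kappa^{-(n-1)}$. Thus every episode $e$ recorded in this round satisfies
$$\Pr_{\sigma,\boldsymbol\pi^{-i}}(e)\le\kappa^{(n-1)H}\Pr_{\sigma',\hat{\boldsymbol\pi}^{-i}}(e).$$
Applying (1) and summing over the $\kappa^H$ rounds gives $\mathbb E_{\sigma,\boldsymbol\pi^{-i}}|\bar r-r|\le\kappa^{nH}\tau\le\epsilon/4$. This includes the case $\sigma=\pi$. The true gap is therefore at most $\epsilon/2+2\cdot\epsilon/4=\epsilon$. ∎

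### B.5 PROOF OF THEOREM 3

In this subsection $T$ and $K$ are new parameters. Call a symmetric function $R:\{0,\dots,T\}^n\to[0,1]$ a *$(d,g)$-ladder* if it has the following two properties.

- **(P1)** If all agents but one have levels below $t$, then $R$ takes the same value for all levels at least $t$ of the remaining agent.
- **(P2)** Under every product distribution on $\{0,\dots,T-1\}^n$ of diversity at most $d$, some agent gains at least $g$ by switching to level $T$.

**Lemma 4.** *If a $(d,g)$-ladder with $g>0$ exists, then no deterministic algorithm with $T-1$ exact rounds always outputs a $(g/3)$-Nash policy of diversity at most $d$.*

*Proof.* Let $\mathcal A=[K]^T$ with $K$ large, and put $\xi=nT/K$. Regard the output as query $T$. We choose $z\in[K]^T$ one coordinate at a time. Let $S_t$ be the set of actions that agree with $z$ in the first $t$ coordinates. The level $\ell(a)$ is the largest $t$ with $a\in S_t$.

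After seeing query $t$, let $U\subseteq\mathbb R^{\mathcal A}$ be the span of all individual policies queried so far, with the $\ell_1$ norm. Its dimension $q$ is at most $nT$. By Auerbach's lemma, $U$ has a basis of unit vectors $u_1,\dots,u_q$ whose coordinate functionals have norm one. The $K$ candidates for $S_t$ are disjoint, so we can choose $z_t$ with $\sum_j|u_j(S_t)|\le\xi$.

The functional $u\mapsto u(S_t)$ then has norm at most $\xi$ on $U$. By the Hahn–Banach theorem, it is represented by a vector of sup norm at most $\xi$. Subtracting this vector from $\mathbf 1_{S_t}$ gives $v_t$ with
$$v_t\perp U,\qquad\|v_t-\mathbf 1_{S_t}\|_\infty\le\xi .$$

Put $v_0=\mathbf 1$, $v_{T+1}=0$ and $\phi_l=v_l-v_{l+1}$. The final game is
$$r(a_1,\dots,a_n)=\frac14+\frac12\sum_{l_1,\dots,l_n}R(l_1,\dots,l_n)\prod_i\phi_{l_i}(a_i).$$
Every policy in query $t$ is orthogonal to $\phi_l$ for all $l\ge t$. So only terms in which the other agents have levels below $t$ contribute to the answer. By (P1), the terms with $l_i\ge t$ combine through $\sum_{l\ge t}\phi_l=v_t$. The exact answer to query $t$ therefore depends only on $v_0,\dots,v_t$. It can be given in round $t$, and is correct for the final game.

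For each action $a$ we have $\sum_l|\phi_l(a)-\mathbf 1\{\ell(a)=l\}|\le2T\xi$. Hence
$$\Big|r(a_1,\dots,a_n)-\tfrac14-\tfrac12R(\ell(a_1),\dots,\ell(a_n))\Big|\le\tfrac12\big((1+2T\xi)^n-1\big),$$
and $r$ is a symmetric function into $[0,1]$ for large $K$.

Each output policy gives $S_T$ mass at most $\xi$. Mapping actions to $\min\{\ell(a),T-1\}$ cannot increase diversity. So if the output has diversity at most $d$, (P2) shows that some agent gains at least $g/2-o(1)$ by playing $z$. The error tends to zero as $K\to\infty$, uniformly over algorithms. For large $K$ the gain exceeds $g/3$. ∎

**Lemma 5.** *If $1\le d\le\min\{n/2,\sqrt T\}$, there is a $(d,g)$-ladder with $g=3\cdot10^{-6}/\sqrt T$.*

*Proof.* Let $N_t$ be the number of agents with level at least $t$. A level is *tied* if at least two agents hold it. Let $Y$ be the number of agents above the highest tied level, with $Y=n$ if there is no tie. With $D=\lceil150d\rceil$, define
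$$R=\frac1{2TD}\sum_{t=1}^T\min\{(N_t-1)_+,D\}+\frac1{2D}\min\{Y,D\}.$$
Neither term depends on how far a unique highest agent is above the others. This proves (P1).

Suppose all levels are below $T$, and move a uniformly random agent to level $T$. Summand $t$ increases by one if the agent was below $t$ and $1\le N_t\le D$. No tie is created, so $Y$ does not decrease, and it increases if the agent was not already counted. The average gain $G$ under a distribution as in (P2) thus satisfies
$$2DG\ge\frac1T\sum_{t=1}^T\mathbb E\Big[\mathbf 1\{1\le N_t\le D\}\Big(1-\frac{N_t}n\Big)\Big]+\mathbb E\Big[\mathbf 1\{Y<D\}\Big(1-\frac Yn\Big)\Big].\tag{4}$$

Let $\Lambda_t=\mathbb EN_t$, so that $\Lambda_0=n\ge2d$ and $\Lambda_T=0$. Let $t_-$ be the largest level with $\Lambda_t\ge3d/2$, and $t_+$ the largest with $\Lambda_t\ge d/4$. Put $I=\{t_-,\dots,t_+\}$ and $W=t_+-t_-$. Note that $1/n+1/D\le76/(150d)$.

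*The first term of (4).* For $t_-<t\le t_+$, the ratio $x=\Lambda_t/d$ lies in $[1/4,3/2]$. The integrand is at least $\mathbf 1\{N_t\ge1\}-N_t/n-N_t/D$. Since $\Pr(N_t\ge1)\ge1-e^{-\Lambda_t}\ge1-e^{-x}$, its expectation is at least $1-e^{-x}-76x/150$. This function is concave and exceeds $1/100$ at both endpoints. The first term is therefore at least $W/(100T)$.

*The second term of (4).* Let $E$ be the event that some level in $I$ is tied. Suppose $E$ holds and agent $i$ is counted by $Y$. Then $i$ is above $t_-$, and the other agents have a tie in $I$. These two events are independent, and the latter has probability at most $\Pr(E)$. Summing over $i$ gives
$$\mathbb E[Y\mathbf 1_E]\le\Lambda_{t_-+1}\Pr(E)\le\tfrac32d\,\Pr(E).$$
The integrand is at least $\mathbf 1_E(1-Y/n-Y/D)$. So the second term is at least $0.24\Pr(E)$.

*The probability of a tie.* Let $p_i(t)$ be the probability that agent $i$ has level $t$, and let $y_t=\sum_ip_i(t)-\max_ip_i(t)$. The diversity bound gives
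$$\sum_{t\in I}y_t\ge\Lambda_{t_-}-\Lambda_{t_++1}-d\ge d/4 .$$
For each $t$, greedily split the agents into two sets whose sums of $p_i(t)$ differ by at most $\max_ip_i(t)$. Each sum is at least $y_t/2$. So level $t$ is tied with probability at least $(1-e^{-y_t/2})^2\ge\frac17\min\{1,y_t^2\}$.

When balls are placed in bins independently, with arbitrary distributions, the occupancy numbers are negatively associated (Dubhashi & Ranjan, 1998). In particular, the probability that no level in $I$ is tied is at most the product of the individual probabilities. Using $1-e^{-x/7}\ge x/8$ on $[0,1]$, and then the Cauchy–Schwarz inequality,
$$\Pr(E)\ge\frac18\min\Big\{1,\sum_{t\in I}y_t^2\Big\}\ge\frac18\min\Big\{1,\frac{d^2}{16(W+1)}\Big\}.$$

If $W\ge d\sqrt T$, the first term of (4) is at least $d/(100\sqrt T)$. Otherwise $W+1\le2d\sqrt T$, and the second term is at least $0.03\,d/(32\sqrt T)$. Since $2D\le302d$, both cases give $G\ge3\cdot10^{-6}/\sqrt T$. ∎

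*Proof of Theorem 3.* Take $c_0=5\cdot10^{-7}$. In the first regime, set $T=\lfloor(10^{-6}/\epsilon)^2\rfloor$. Then $d\le\sqrt T$, and Lemma 5 gives a ladder with $g/3\ge\epsilon$. By Lemma 4, at least $T=\Omega(\epsilon^{-2})$ rounds are needed. Lemma 1 finds a fully shared $\epsilon$-Nash policy in $\lceil4/\epsilon^2\rceil$ rounds.

In the second regime, the upper bound is Proposition 1, whose algorithm uses only the returns of unilateral deviations. For the lower bound, let $l_{(1)}\ge l_{(2)}$ be the two highest levels, and put
$$R=\frac1T\Big(l_{(2)}+\frac12\mathbf 1\{l_{(1)}>l_{(2)}\}\Big).$$
This function lies in $[0,1]$ and satisfies (P1). Suppose all levels are below $T$. If the top level is tied, every agent gains $1/(2T)$ by switching to $T$. Otherwise the highest agent gains zero, and every other agent gains at least $1/T$. So $R$ is an $(n,1/(2T))$-ladder. Lemma 4 with $T=\lfloor1/(6\epsilon)\rfloor$ shows that $\Omega(1/\epsilon)$ rounds are needed for every $d$. ∎
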